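\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newcommand{\KL}{D^{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\Cf}{C_{f,\cA}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{Boosting Variational Inference: an Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting variational inference builds a mixture approximation of a posterior one
component at a time. Locatello, Khanna, Ghosh and R\"atsch gave an explicit
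$O(1/t)$ bound on its information loss for truncated Gaussian components. Their
argument develops the smoothness of the objective and the geometry of its domain,
and then invokes a convergence theorem for the Frank-Wolfe algorithm. We give a
self-contained proof of less than a page, which uses the inequality
$\log x\le x-1$ and one induction. It covers both step-size rules and inexact
oracles, and it removes the initial-error term from the bound. The printed
statement is false in some regimes, as we show by example. We prove the corrected
statement for every compact support, and we recover the printed constant for
convex supports and minimal bandwidth at most $1/2$.
\end{abstract}

\section{Introduction}

Variational inference replaces a posterior $p$ by a tractable density that is
close to it in Kullback-Leibler (KL) divergence. One Gaussian is often too crude
for this purpose. Boosting~\cite{guo,miller} therefore grows a mixture, adding in
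each round a component that puts mass where the current approximation has too
little.

Locatello, Khanna, Ghosh and R\"atsch~\cite{lkgr} identified this procedure with
the Frank-Wolfe algorithm. Their main result, Theorem~8 of~\cite{lkgr}, concerns
Gaussians truncated to a compact set $\sA$. It bounds the divergence after $t$
rounds by the cost $-\log p(\sA)$ of the truncation plus an explicit $O(1/t)$
term. The proof passes through four intermediate results: a Lipschitz bound for
the gradient of the KL divergence, a compactness and diameter theorem in $L^2$, a
bound on the curvature in terms of these two, and a quoted convergence theorem for
inexact Frank-Wolfe.

We reach the rate without appealing to any of the four. The error made in
linearizing the objective is itself a KL divergence, and $\log x\le x-1$ shows in
one line that it is quadratic in the step size. Our contributions are the
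following.
\begin{itemize}
\item We prove the rate from first principles, without differentiation or
function-space topology. Appendices~\ref{app:lemma} and~\ref{app:main} contain the
whole argument.
\item We observe that the inequality which controls one step also controls the
initial error. This removes the initial-error term, and the denominator
$\delta^2t+2$ stated in~\cite{lkgr} for an oracle of accuracy $\delta$ comes
straight out of the induction. The theorem quoted there gives only
$\delta^2t+2\delta$, with twice the constant.
\item We give counterexamples to the printed statement, one for each correction
that we make to it (Section~\ref{sec:compare}).
\end{itemize}

\subsection{Related work}

Guo et al.~\cite{guo} showed that the KL divergence is smooth on densities bounded
from below. The follow-up~\cite{bbbvi} to~\cite{lkgr} works with the curvature
directly and writes it in terms of the KL divergence between two mixtures, but
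gives no explicit constant. The closest work to ours is that of Guha, Bhattacharya
and Pati~\cite{guha}. They state identity~\eqref{eq:identity} below and control
the curvature through $\chi^2$ divergences, and the idea of using $\chi^2$ for
this algorithm is theirs. Their rate is for untruncated Gaussians whose variances
differ by a factor less than two, with an additive oracle error, so it does not
contain the theorem considered here. Both~\cite{bbbvi} and~\cite{guha} take the
convergence theorem from Jaggi~\cite{jaggi}. Other analyses change the
objective~\cite{campbell} or estimate the curvature locally~\cite{dresdner}.

The individual tools that we use are known. The inequality $\KL\le\chi^2$ is
classical~\cite{gibbs}. The induction is the usual one for the Frank-Wolfe
algorithm~\cite{fw,jaggi}, with multiplicative oracle errors as
in~\cite{bcfw,unified} and a shifted step size as in the warm-start analysis
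of~\cite{freund}. Bounds on the ratio of two components go back to the analysis of
greedy mixture estimation by Li and Barron~\cite{libarron}, where the divergence
is taken in the opposite direction.

Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:densities}
states the one inequality that we need. Section~\ref{sec:fw} gives the rates and
compares them with~\cite{lkgr}. The proofs are in the appendix.

\paragraph{Notation.}
The set $\sA\subset\mathbb R^d$ is compact, with Lebesgue measure $|\sA|>0$.
Integrals are over $\sA$ unless marked otherwise. We write
$\langle u,v\rangle=\int uv$ and $\KL(r\|q)=\int r\log(r/q)$. The available
components, or \emph{atoms}, form a set $\cA$ of at least two probability
densities on $\sA$, and $\conv(\cA)$ is the set of their mixtures.

\section{Problem Setting}\label{sec:setting}

Let $p$ be a posterior density whose logarithm is integrable on $\sA$. We minimize
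$f(q):=\KL(q\|p)$ over $\conv(\cA)$. Write $p(\sA)=\int p$, and let
$p_\sA=p/p(\sA)$ be the posterior conditioned on $\sA$. Splitting the logarithm
gives, for mixtures $q$ and $r$,
\begin{align}
f(q)&=\KL(q\|p_\sA)-\log p(\sA),\label{eq:trunc}\\
f(r)&=f(q)+\langle\log(q/p),\,r-q\rangle+\KL(r\|q).\label{eq:identity}
\end{align}

\section{Densities on a Restricted Domain}\label{sec:densities}

As in~\cite{lkgr}, all atoms take their values on $\sA$ in an interval
$[\epsilon,M]$ with $\epsilon>0$. In particular, the integrals above are finite.
The atoms enter our analysis through the single number
\[
G:=\frac1\epsilon\,\sup_{s\in\cA}\int s^2\;\le\;\frac M\epsilon .
\]

\begin{lemma}\label{lem:step}
For all $q,r\in\conv(\cA)$ and $\gamma\in[0,1]$,
\[
0\le\KL\big(q+\gamma(r-q)\,\|\,q\big)\le G\gamma^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}.

\section{Frank-Wolfe for Mixture Densities}\label{sec:fw}

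At the iterate $q^t$, a linear minimization oracle of accuracy $\delta\in(0,1]$
returns an atom $s^t$ with
\begin{equation}\label{eq:oracle}
g_t:=\langle\log(q^t/p),\,q^t-s^t\rangle\;\ge\;
\delta\,\langle\log(q^t/p),\,q^t-r\rangle
\end{equation}
for every $r\in\cA$, and hence for every $r\in\conv(\cA)$. The choice $r=q^t$
shows that $g_t\ge0$. One of the two step-size rules of~\cite{lkgr} uses the
curvature of $f$, which by~\eqref{eq:identity} is
\begin{equation}\label{eq:curv}
\Cf=\sup_{s\in\cA,\ q\in\conv(\cA),\ 0<\gamma\le1}\
\frac2{\gamma^2}\,\KL\big(q+\gamma(s-q)\,\|\,q\big).
\end{equation}

\begin{algorithm}[h]
\caption{Frank-Wolfe boosting}\label{alg:fw}
\begin{algorithmic}[1]
\STATE choose $q^0\in\conv(\cA)$ and a shift $\tau\ge2$
\FOR{$t=0,1,2,\dots$}
\STATE obtain an atom $s^t$ satisfying~\eqref{eq:oracle}
\STATE Variant 0: $\gamma_t=2/(\delta t+\tau)$
\STATE Variant 1: $\gamma_t=\min\{1,\,g_t/\Cf\}$
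\STATE $q^{t+1}=q^t+\gamma_t(s^t-q^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Variant~1 is exactly that of~\cite{lkgr}, and it does not depend on $\tau$. In
Variant~0 we use $\tau=2$ or $\tau=2/\delta$. For an exact oracle, both give the
step $2/(t+2)$ of~\cite{lkgr}.

\begin{theorem}\label{thm:rate}
Fix $q^\star\in\conv(\cA)$ and let $\varepsilon_t:=f(q^t)-f(q^\star)$. Both
variants of Algorithm~\ref{alg:fw} satisfy, for all $t\ge0$,
\[
\varepsilon_t\le\frac{\max\{4G/\delta,\ \tau\varepsilon_0\}}{\delta t+\tau}.
\]
\end{theorem}

We now turn to Gaussian atoms. For $\mu\in\sA$ and
$0<\smin\le\sigma\le\smax<\infty$, let $\cN_{\mu,\sigma}$ be the Gaussian density
with mean $\mu$ and covariance $\sigma^2I$. Put
$P(\mu,\sigma)=\int\cN_{\mu,\sigma}$, and let $\cA$ consist of the truncated
densities $s_{\mu,\sigma}=\cN_{\mu,\sigma}/P(\mu,\sigma)$. Let $\epsilon$ be the
least value that any atom takes on $\sA$, and let $a$ be the mean of an atom that
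attains it. Set
\[
K:=\min_{\mu,\sigma}P(\mu,\sigma),\qquad
E:=\exp\Big(\frac{\diam(\sA)^2}{2\smin^2}\Big).
\]

\begin{theorem}[Main theorem]\label{thm:main}
For these atoms, suppose that $p_\sA\in\conv(\cA)$. Both variants of
Algorithm~\ref{alg:fw}, with $\tau=2/\delta$, satisfy for all $t\ge0$
\begin{equation}\label{eq:main}
\KL(q^t\|p)\le
\min\Big\{\frac1K,\ \frac1{2^{d/2}K^2}\Big\}\,
\frac{4P(a,\smin)\,E}{\delta^2t+2}-\log p(\sA).
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\paragraph{Discussion:}
The bound does not depend on $q^0$. The second entry of the minimum gives the
constant calculated in~\cite{lkgr}. The first entry gives the simpler constant
$4E/K$, which requires no Gaussian integral at all.

\subsection{Comparing With the Printed Statement}\label{sec:compare}

In our notation, Theorem~8 of~\cite{lkgr} asserts that
\begin{equation}\label{eq:printed}
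\KL(q^t\|p)\le
\frac{4P(a,\smin)\,E}{\smin^{d/2}\,2^{d/2}K^2}\cdot\frac1{\delta^2t+2}
+\frac{2\varepsilon_0}{\delta t+2}-\log p(\sA).
\end{equation}
Apart from the improvements already noted, Theorem~\ref{thm:main} differs from
this assertion in three places. The printed version is false in each of them, as
Appendix~\ref{app:examples} shows.
\begin{enumerate}
\item \emph{The factor $\smin^{d/2}$.} This is a slip in the last calculation of
the proof in~\cite{lkgr}, where the powers of $\smin$ cancel. For $\smin\le1$,
omitting the factor only strengthens the bound.
\item \emph{The descriptions of $a$ and $K$.} We define them by the roles they
play in that proof: $a$ is the mean of an atom attaining $\epsilon$, and $K$
bounds all normalizing constants from below. The printed statement takes $a$ to be
an endpoint of a diameter and evaluates $K$ at $\sigma=\smax$. For a general
compact set these are different quantities.
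\item \emph{The fixed step for $\delta<1$.} The printed Variant~0 uses $2/(t+2)$
for every $\delta$, and for small $\delta$ it need not have any $O(1/t)$ rate. The
follow-up~\cite{bbbvi} uses $2/(\delta t+2)$.
\end{enumerate}
Our choice of fixed step gives the shortest proof, but the result does not depend
on it. The following is proved in Appendix~\ref{app:steps}.

\begin{proposition}\label{prop:steps}
The bound~\eqref{eq:main} also holds for the step $2/(\delta t+2)$ with any
$\delta\in(0,1]$, and for the step $2/(t+2)$ with $\delta\ge2/3$.
\end{proposition}

\paragraph{Discussion:}
If $\sA$ is convex and $\smin\le1/2$, then~\eqref{eq:main}
implies~\eqref{eq:printed} with the printed $a$ and $K$. Indeed,
$P(\mu,\sigma)$ is the standard Gaussian measure of $(\sA-\mu)/\sigma$. This set
shrinks as $\sigma$ grows, so the two definitions of $K$ agree. Moreover, every
$a'\in\sA$ satisfies
\[
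\frac{P(a,\smin)}K\le\frac1K\le\frac{P(a',\smin)}{K^2}
\le\frac{P(a',\smin)}{(2\smin)^{d/2}K^2}.
\]

Theorem~\ref{thm:rate} also yields the rate for general bounded atoms.
For a minimizer $q^\star$, Corollary~7 of~\cite{lkgr} asserts that
\begin{equation}\label{eq:cor7}
\varepsilon_t\le\frac{8M^2|\sA|}{\epsilon(\delta^2t+2)}
+\frac{2\varepsilon_0}{\delta t+2}.
\end{equation}
Since $M|\sA|\ge1$, we have $G\le M^2|\sA|/\epsilon$. Taking $\tau=2$
gives~\eqref{eq:cor7} with $4$ in place of $8$ and with $\delta^2t+2\delta$ in
place of $\delta^2t+2$. This is the denominator that the argument of~\cite{lkgr}
produces, and it is the printed one when $\delta=1$. Taking $\tau=2/\delta$
gives~\eqref{eq:cor7} itself whenever $\varepsilon_0\le4M^2|\sA|/\epsilon$.
Without some such restriction~\eqref{eq:cor7} is false
(Appendix~\ref{app:examples}).

\section{Conclusion}

The explicit sublinear rate of boosting variational inference follows from the
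identity~\eqref{eq:identity} and the inequality $\log x\le x-1$. Together they
control the progress promised by the oracle, the cost of a step and the initial
error.

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:lemma}

Put $y=q+\gamma(r-q)$. Apply $1-1/x\le\log x\le x-1$ to $x=y/q$, multiply by $y$
and integrate:
\[
0\le\KL(y\|q)\le\int\frac{y^2}q-1=\gamma^2\Big(\int\frac{r^2}q-1\Big)
\le G\gamma^2 .
\]
The equality uses $\int q=\int r=1$. The last step uses $q\ge\epsilon$ and
$\int r^2\le\sup_{s\in\cA}\int s^2$, which holds because the square is convex.
\qed

\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $q=q^t$ and $r=q^\star$ in~\eqref{eq:identity} and~\eqref{eq:oracle}. Since
$\KL\ge0$, we get $g_t\ge\delta\varepsilon_t$. Now take $r=q^{t+1}$
in~\eqref{eq:identity}, and write $\eta_t=2/(\delta t+\tau)\le1$. Then
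\begin{equation}\label{eq:rec}
\varepsilon_{t+1}\le\varepsilon_t-\gamma_tg_t+\tfrac12\Cf\gamma_t^2
\le(1-\delta\eta_t)\,\varepsilon_t+G\eta_t^2 .
\end{equation}
For the second inequality, note that $\gamma_t$ either equals $\eta_t$
(Variant~0) or minimizes the middle expression over $[0,1]$ (Variant~1), and that
$\Cf\le2G$ by Lemma~\ref{lem:step}.

The claim is that $\varepsilon_t\le c\eta_t$ with
$c=\max\{2G/\delta,\ \tau\varepsilon_0/2\}$. It holds at $t=0$. If it holds at
$t$, then~\eqref{eq:rec} and $G\le c\delta/2$ give
\[
\varepsilon_{t+1}\le c\eta_t\,(1-\delta\eta_t/2)
\le\frac{c\eta_t}{1+\delta\eta_t/2}=c\eta_{t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q^\star=p_\sA$, so that
$\varepsilon_t=\KL(q^t\|p_\sA)=\KL(q^t\|p)+\log p(\sA)$ by~\eqref{eq:trunc}.
Lemma~\ref{lem:step} with $\gamma=1$ gives $\varepsilon_0\le G$. Hence
Theorem~\ref{thm:rate} gives $\varepsilon_t\le4G/(\delta^2t+2)$.

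It remains to bound $G$. Write $\epsilon=s_{a,\sigma}(b)$ with $b\in\sA$, and put
$R=\diam(\sA)$. Raising $\|b-a\|$ to $R$ and then lowering $\sigma$ to $\smin$
gives
\[
\frac1\epsilon=\int e^{(\|b-a\|^2-\|z-a\|^2)/(2\sigma^2)}\,dz
\le\int e^{(R^2-\|z-a\|^2)/(2\smin^2)}\,dz
=(2\pi\smin^2)^{d/2}\,P(a,\smin)\,E .
\]
Every atom $s$ is at most $\cN/K$, where $\cN$ is its untruncated density, so
\[
\int s^2\le\min\Big\{\frac{\sup\cN}K,\ \frac{\int_{\mathbb R^d}\cN^2}{K^2}\Big\}
\le(2\pi\smin^2)^{-d/2}\min\Big\{\frac1K,\ \frac1{2^{d/2}K^2}\Big\}.
\]
Multiplying the two displays gives~\eqref{eq:main}.
\end{proof}

This completes the proof of the main theorem. The remaining appendices serve only
the comparison in Section~\ref{sec:compare}.

\section{Proof of Proposition~\ref{prop:steps}}\label{app:steps}

A standard second-order expansion (compare~\cite{guo,guha}) halves the constant in
Lemma~\ref{lem:step}. The function $\phi(\gamma)=\KL(q+\gamma(r-q)\|q)$ has
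$\phi(0)=\phi'(0)=0$, and by the convexity of $1/x$,
\[
\phi''(\gamma)=\int\frac{(r-q)^2}{(1-\gamma)q+\gamma r}
\le(1-\gamma)\int\frac{(r-q)^2}q+\gamma\int\frac{(r-q)^2}r\le G .
\]
With $q^\star=p_\sA$, it follows that $\varepsilon_t\le G/2$ and
$\varepsilon_{t+1}\le(1-\delta\gamma_t)\varepsilon_t+G\gamma_t^2/2$ for all $t$.
Let $\gamma_t=2/(\theta t+2)$ with $0<\theta<2\delta$, and let
$c=G/(2\delta-\theta)\ge G/2$. Since
\[
(1-\delta\gamma_t)\,c\gamma_t+G\gamma_t^2/2
=c\gamma_t(1-\theta\gamma_t/2)\le c\gamma_{t+1},
\]
induction gives $\varepsilon_t\le c\gamma_t$. Therefore
\[
(\delta^2t+2)\,\varepsilon_t\le
\Big(\frac{2\delta^2}{\theta(2\delta-\theta)}+1\Big)G .
\]
The right side is $3G$ for $\theta=\delta$, and it is at most $11G/3$ for
$\theta=1$ and $\delta\ge2/3$. Both are less than $4G$, and $G$ was bounded in
Appendix~\ref{app:main}. \qed

\section{Counterexamples to the Printed Bounds}\label{app:examples}

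By~\eqref{eq:trunc} it suffices to specify $p_\sA$. We use Pinsker's inequality,
$\KL(r\|q)\ge\frac12(\int|r-q|)^2$.

\paragraph{The factor $\smin^{d/2}$.}
Let $\sA=[0,\sigma]$, $\smin=\smax=\sigma$, $\delta=1$ and
$q^0=p_\sA=s_{0,\sigma}$. Then $\varepsilon_0=0$, and every atom
satisfies~\eqref{eq:oracle} at $t=0$. Variant~0 may therefore move to
$q^1=s_{\sigma,\sigma}$. The positive numbers $\varepsilon_1$, $P(a,\sigma)$, $K$
and $E$ do not depend on $\sigma$. Yet~\eqref{eq:printed} would force
$\varepsilon_1\to0$ as $\sigma\to\infty$.

\paragraph{The descriptions of $a$ and $K$.}
Run Variant~1 with $d=2$, $\delta=1$, $\smax=1$ and $\smin=\sigma\to0$. Let $\sA$
be the union of four closed discs. Two of them, $U_\pm$, have centers
$(0,\pm0.9)$ and radius $0.01$. The other two have radius $e^{-1/\sigma^2}$ and
touch the unit circle from inside at $(\pm1,0)$. These two points are the
endpoints of the only diameter, so $E=e^{2/\sigma^2}$, and they are at distance
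more than $1$ from $U_\pm$. With the printed definitions, $K$ is bounded away from
zero and $P(a,\sigma)=O(\sigma^{-2}e^{-0.5/\sigma^2})$. The leading constant
in~\eqref{eq:printed} is thus $O(\sigma^{-3}e^{1.5/\sigma^2})$.

Let $q^0$ and $p_\sA$ be the atoms of width $\sigma$ at the centers of $U_+$ and
$U_-$. Then $q^0(U_+)\to1$ and $p_\sA(U_+)=O(e^{-1.6/\sigma^2})$, so
$\varepsilon_0\ge1$ for small $\sigma$. Letting $\gamma\to0$ in~\eqref{eq:curv}
and applying the Cauchy-Schwarz inequality on $U_+$, we get
\[
\Cf\ge\int\frac{(q^0)^2}{p_\sA}-1\ge\frac{q^0(U_+)^2}{p_\sA(U_+)}-1
=\Omega\big(e^{1.6/\sigma^2}\big).
\]
Any two values of a mixture differ by a factor at most $E$, so
$g_t\le2\log E=4/\sigma^2$. By~\eqref{eq:identity},
$\varepsilon_{t+1}\ge\varepsilon_t-g_t^2/\Cf$. At
$t=\lceil e^{1.55/\sigma^2}\rceil$ we therefore have
$\varepsilon_t\ge\varepsilon_0-o(1)$, whereas~\eqref{eq:printed} would give
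$\varepsilon_t=o(\varepsilon_0)$.

\paragraph{The step $2/(t+2)$ with an inexact oracle.}
Let $\sA=[0,0.1]$, $\smin=\smax=1$ and $\delta=0.1$. Write $s_\mu=s_{\mu,1}$, and
take $p_\sA=s_0$ and $q^0=s_{0.1}$. The ratio $s_\mu/s_0$ is proportional to
$e^{\mu z}$ and lies in $[e^{-0.01},e^{0.01}]$. For a nondecreasing function $h$,
\[
\frac{d}{d\mu}\langle h,s_\mu\rangle
=\frac12\iint(z-z')\big(h(z)-h(z')\big)\,s_\mu(z)s_\mu(z')\,dz\,dz' .
\]
The integrand is nonnegative, so this derivative is within a factor $e^{0.02}$ of
its value $\kappa_h\ge0$ at $\mu=0$. Hence a mixture $q$ whose parameters $\mu$
have weighted average $m$ satisfies
\begin{equation}\label{eq:lin}
e^{-0.02}\kappa_h\,m\le\langle h,q-s_0\rangle\le e^{0.02}\kappa_h\,m .
\end{equation}
Let $m_t$ be this average for $q^t$, and apply~\eqref{eq:lin} to the nondecreasing
function $h=\log(q^t/s_0)$. It shows that $s_0$ is an exact answer of the oracle.
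It also shows that $s_{0.8m_t}$ satisfies~\eqref{eq:oracle}, because
$0.8e^{0.04}<1-\delta$. With the latter answers,
$m_{t+1}=(1-\frac{0.4}{t+2})m_t$, so $m_t=\Theta(t^{-0.4})$. Now~\eqref{eq:lin}
with $h(z)=z$ and Pinsker's inequality give $\varepsilon_t=\Omega(t^{-0.8})$.

\paragraph{The denominator in~\eqref{eq:cor7}.}
Let $\sA=[0,1]$, and let $\xi$ equal $1$ on its left half and $-1$ on its right
half. Take the atoms $s_u=1+u\xi$ for $0\le u\le1/2$, and
$p_\sA\propto e^{-\lambda\xi}$ with $\lambda=\delta^{-1/2}$. The derivative of
$f(s_u)$ in $u$ is $\lambda+\operatorname{artanh}u\in[\lambda,2\lambda]$, so
$q^\star=s_0$. The curvature $\Cf>0$ does not depend on $\delta$.

Run Variant~1 from $s_{1/2}$, so that $\varepsilon_0\le\lambda$. At
$q^t=s_{u_t}$ the oracle may return $s_{(1-\delta)u_t}$. Then
$g_t\le\delta\lambda$, and so $u_{t+1}\ge(1-\delta^{3/2}/\Cf)u_t$. Let
$\delta\to0$ and $t=\lceil\delta^{-3/2}\rceil$. Then $u_t$ stays bounded away from
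zero and $\varepsilon_t\ge\lambda u_t\to\infty$, while the right side
of~\eqref{eq:cor7} stays bounded.

\end{document}
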